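# How Many Zero Restrictions Identify a Structural VAR with Unknown Causal Ordering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior information on a structural vector autoregression (SVAR) often takes the form of zeros in the contemporaneous coefficient matrix. For $p$ variables, the classical order condition asks for $p(p-1)/2$ of them. This paper determines how many are needed when the matrix is known to be acyclic, while the causal ordering and the Gaussian error variances are unknown. For every graph and almost all coefficients, $(p-1)^{3/2}$ suitably chosen zeros give global identification, and the exponent $3/2$ cannot be lowered. For regulator–target networks we obtain a sharp bound, attained exactly by Steiner systems. Exceptional coefficients can require $p^2/4$ zeros, on a graph that generically requires $p-1$. We also quantify the benefit of a partial ordering and of randomly revealed zeros, and we classify the complexity of choosing and checking restrictions.

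*Keywords:* Structural Equation Models, Order Condition, Background Knowledge, Hypergraph Transversals

## 1 Introduction

Structural VAR models with dozens or hundreds of variables are now fitted in macroeconomics and genomics. Under Gaussian errors, the data determine the reduced form of such a model but not its contemporaneous effects. The traditional remedy is to declare some of these effects zero. Each declaration needs a subject-matter justification, and the usual count grows quadratically with the dimension.

Lin, Lei and Michailidis (2023) estimate large SVARs under two constraints. The contemporaneous matrix $A$ is supported on an unknown directed acyclic graph (DAG), and a prescribed set of its entries is zero. That set comes from a partial ordering in their macroeconomic study, from lists of regulators and targets in their genomic study, and from a fraction of the true zeros in their simulations. They use the zeros to assist estimation, and obtain identification from assumptions on the error distribution.

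In this work, we ask how many zeros would make those distributional assumptions unnecessary. Acyclicity leaves up to $p!$ observationally equivalent models, so a dimension count does not answer the question.

### 1.1 Related work

**Identification of SVARs.** Order and rank conditions go back to Rothenberg (1971), and Rubio-Ramírez, Waggoner and Zha (2010) give conditions for global identification. After normalization, this theory uses at least $p(p-1)/2$ restrictions at known positions. Bacchiocchi and Kitagawa (2022) study finite identified sets. Other routes use non-Gaussian errors (Shimizu et al., 2006), equal variances (Peters and Bühlmann, 2014) or ordered variances (Park, 2020).

**Identification of DAGs.** Graphical methods discard competing models that are unfaithful or not sparsest (Swanson and Granger, 1997; Spirtes et al., 2000; Raskutti and Uhler, 2018). Background knowledge and lag exclusions then orient edges within a Markov equivalence class (Meek, 1995; Reale et al., 2026). The closest question to ours is that of Choo, Shiragur and Bhattacharyya (2022), who count the interventions needed to verify a DAG within its class. We count zero restrictions, and they must eliminate every acyclic competitor. The competitors are the minimal independence maps of the true graph, which can be generated by edge reversals (Shachter, 1986; Peña, 2011). Discarding them by assumption is known to obstruct uniformly valid inference (Robins et al., 2003; Zhao, 2026).

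**Contribution.** We show that the worst-case number of zeros needed at a generic parameter is $\Theta(p^{3/2})$. To our knowledge this quantity has not been studied. The bounds readily available from earlier work are quadratic: $p(p-1)/2$ from fixing an ordering, or $p^2/4$ from fixing the directions in the transitive reduction. For $p=100$, the classical count is 4950 and ours is at most 985. The main tool reduces global identification to exchanges of two neighboring variables, at the cost of a factor of two.

Section 2 formulates the problem, and Section 3 gives the bounds. Section 4 treats computation and inference. The lemmas and the proofs for Section 4 are in the appendices.

## 2 Problem Statement

Let $X_t\in\mathbb R^p$, $p\ge2$, be the stationary solution of

$$X_t=AX_t+B_1X_{t-1}+\dots+B_dX_{t-d}+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}N(0,D). \tag{1}$$

A *parameter* is a tuple $\theta=(A,B_1,\dots,B_d,D)$ for which $D$ is positive diagonal, the process is stable, and the graph $G=\{j\to i:A_{ij}\ne0\}$ is acyclic. We identify graphs with their edge sets. Write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A set of nodes is *ancestral* if it contains the parents of its members.

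**Observational equivalence.** The law of the process determines, and is determined by, the matrices $\Phi_l=(I-A)^{-1}B_l$ and the covariance $\Sigma$ of the innovation $\eta=(I-A)^{-1}\epsilon$.

Given an ordering $\pi$ of the nodes, regress each coordinate of $\eta$ on its predecessors. Let $A^\pi$ and $D^\pi$ collect the coefficients and residual variances, and put $B_l^\pi=(I-A^\pi)\Phi_l$. This gives a parameter $\theta^\pi$, with graph $G^\pi$, that has the same law as $\theta$. Conversely, any parameter with that law equals $\theta^\pi$ for each topological ordering $\pi$ of its own graph. In particular, $\theta^\pi=\theta$ exactly when $\pi$ is topological for $G$.

**Prior information.** A *restriction* $j\to i$, with $j\neq i$, is the statement $A_{ij}=0$. A set $Z$ of restrictions is *valid* if $Z\cap G=\emptyset$. As in Lin et al. (2023), the lag matrices are left unrestricted.

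**Definition 1.** A valid set $Z$ *identifies* $\theta$ if no other parameter with the same law satisfies $Z$. The least size of such a set is denoted by $z(\theta)$.

This is the usual notion of global identification at a point. By the preceding discussion, a valid $Z$ identifies $\theta$ if and only if

$$Z\cap G^\pi\ne\emptyset\quad\text{for every ordering $\pi$ that is not topological for $G$.} \tag{2}$$

Forbidding all edges that point backwards in one topological ordering gives $z(\theta)\le p(p-1)/2$.

**Generic parameters.** Call $\theta$ *faithful* if the conditional independences of $\eta$ are exactly the d-separations of $G$. For each $G$, this holds for Lebesgue-almost all coefficients and variances (Spirtes et al., 2000, Theorem 3.2). In that case $j\to i\in G^\pi$ if and only if $j$ precedes $i$ and is d-connected to $i$ given the other predecessors of $i$. Hence $z(\theta)$ depends only on $G$, and we write $z(G)$.

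Faithfulness here describes the point at which identification is examined. It is never imposed on the competitors $\theta^\pi$. Proposition 5 shows that this is the notion relevant to confidence sets.

## 3 The Number of Identifying Restrictions

### 3.1 Reduction to neighboring exchanges

Call $e=u\to v\in G$ a *Hasse edge* if it is the only directed path from $u$ to $v$. We then call $u$ a Hasse parent of $v$, and $v$ a Hasse child of $u$. Define

$$R_1(e)=\{w\to u:\ w\in\mathrm{fa}(v)\setminus\mathrm{fa}(u)\},\qquad R_2(e)=\{w\to v:\ w\in\mathrm{pa}(u)\setminus\mathrm{pa}(v)\},$$

and $R(e)=R_1(e)\cup R_2(e)$. These sets consist of valid restrictions, and $v\to u\in R_1(e)$. Let $h(G)$ be the least size of a set meeting every $R(e)$. Let $h_1(G)$ be the least size of a set meeting every $R_1(e)$.

**Proposition 1.** *Every set that identifies $\theta$ meets every $R(e)$. Conversely, let $\theta$ be faithful and $Z$ valid. Suppose that for each Hasse edge $e$, the set $Z$ either meets $R_1(e)$ or contains an element of $R_2(e)$ together with its reverse. Then $Z$ identifies $\theta$. Consequently,*

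$$h(G)\le z(G)\le\min\{2h(G),\,h_1(G)\}. \tag{3}$$

*Proof.* Lemma 1 gives, for each $e$, a non-topological ordering with $G^\pi\setminus G\subseteq R(e)$. The first claim follows from (2).

Lemma 2 gives, for each non-topological $\pi$, a Hasse edge $e$ such that $G^\pi$ contains all of $R_1(e)$ and one orientation of each element of $R_2(e)$. This proves the second claim.

Finally, the reverse of any $w\to v\in R_2(e)$ is valid, since $w$ is an ancestor of $v$. Adding these reverses to a smallest set meeting all $R(e)$ at most doubles its size. ∎

*Remark 1.* Meeting every $R(e)$ does not by itself suffice. For $G=\{1\to2,\,2\to3\}$, the set $\{2\to1,\,1\to3\}$ meets both sets $R(e)$, yet the ordering $(3,1,2)$ survives.

### 3.2 The worst case over graphs

A *regulator–target network* has $a\ge2$ regulators and $b\ge1$ targets. Every edge leads from a regulator to a target, and every target has a parent. The parent sets of the targets form a *Steiner system* if they have a common size and each pair of regulators lies in the parent set of exactly one target.

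**Proposition 2.**

*(a) Every DAG on $p$ nodes satisfies $z(G)\le h_1(G)\le(p-1)^{3/2}$.*

*(b) Every regulator–target network satisfies*

$$z(G)\le\tfrac12\Big(b+\sqrt{b^2+4ab(a-1)}\Big), \tag{4}$$

*with equality if and only if its parent sets form a Steiner system.*

*(c) As $p\to\infty$, the maximum of $z(G)$ over DAGs on $p$ nodes is at least $(1-o(1))(p/2)^{3/2}$.*

The exponent comes from two opposing effects. If nodes have few Hasse parents, one restriction per Hasse edge is cheap. If they have many, the parent sets overlap, and one restriction $w\to u$ protects the edges from $u$ to all Hasse children that it shares with $w$. The effects balance at in-degree of order $\sqrt p$. Lemma 3 makes this trade-off exact.

*Proof.* Let $H_v$ be the set of Hasse parents of $v$, and let $b$ be the number of nodes with $H_v\ne\emptyset$. For a regulator–target network this is the number of targets. Two members of $H_v$ are never joined by a directed path. Hence, for $u\in H_v$,

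$$(H_v\setminus\{u\})\cup\{v\}\subseteq\mathrm{fa}(v)\setminus\mathrm{fa}(u). \tag{5}$$

Fix $u$, and let $K_u$ be its set of Hasse children. Put

$$\Omega_u=\bigcup_{v\in K_u}(H_v\setminus\{u\}),\qquad m_u=|\Omega_u|,\qquad \omega_u=\sum_{v\in K_u}\frac1{|H_v|}.$$

The sets $\Omega_u$ and $K_u$ are disjoint, since $\Omega_u$ contains no descendant of $u$. Let $\tau_u$ be the least size of a set of nodes meeting the left side of (5) for every $v\in K_u$. Forbidding the edges from such a set into $u$, for each $u$, shows that $z(G)\le h_1(G)\le t:=\sum_u\tau_u$.

Each node with a Hasse parent contributes a total of one to $\sum_u\omega_u$, so this sum equals $b$. Lemma 3 and the Cauchy–Schwarz inequality give

$$t\le\sum_u\sqrt{(m_u+\tau_u)\,\omega_u}\le\Big\{b\sum_u(m_u+\tau_u)\Big\}^{1/2}. \tag{6}$$

(a) We have $m_u+\tau_u\le|\Omega_u|+|K_u|\le p-1$, and this quantity is zero at a sink. Also $b\le p-1$. Thus $t^2\le(p-1)^3$.

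(b) Here $\sum_um_u\le a(a-1)$. So $t^2\le b\{a(a-1)+t\}$, which gives (4).

If (4) is an equality, then $\sum_um_u=a(a-1)$, so any two regulators share a child. Equality also holds in Lemma 3 for each regulator $u$. Therefore $u$ shares only one child with each other regulator, and all children of $u$ have the same in-degree. Since any two regulators share a child, this in-degree does not depend on $u$. The parent sets thus form a Steiner system.

Conversely, in a Steiner system with sets of size $k$, the $bk$ sets $R(e)$ are pairwise disjoint. By (3), $z(G)\ge bk$. Counting pairs gives $bk(k-1)=a(a-1)$, so $bk$ equals the right side of (4).

(c) Let $r$ be the largest prime with $2(r^2+r+1)\le p$. Take as regulators the points, and as targets the lines, of the projective plane over $\mathbb F_r$, with edges given by incidence. Leave the remaining nodes isolated. The $(r+1)(r^2+r+1)$ sets $R(e)$ are disjoint, and $r\sim\sqrt{p/2}$ by the prime number theorem. ∎

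*Remark 2.* The right side of (4) is Reiman's (1958) bound on the number of edges of a bipartite graph without four-cycles. Part (b) shows that it bounds the number of restrictions for every regulator–target network, however dense.

*Remark 3.* Allowing zero restrictions on the lag matrices does not change the exponent. Take diagonal $B_l$ in (c). The exchange in Lemma 1 replaces the equations of $u$ and $v$ by linear combinations of the two. The only lag coefficients that can become nonzero lie in rows and columns $u,v$, so each edge still needs its own restriction when the diagonal entries are nonzero.

### 3.3 Partial orderings and randomly revealed zeros

A partial ordering is a partition of the nodes into tiers $\mathcal V_1\prec\dots\prec\mathcal V_Q$. It forbids every edge from a later tier to an earlier one. Write $p_q=|\mathcal V_q|$.

**Corollary 1.** *Given a valid partial ordering, a faithful parameter is identified by at most $\sum_q(p_q-1)^{3/2}$ further restrictions. There is an absolute constant $c>0$ such that, for any tier sizes, some graph requires at least $c\sum_q(p_q-1)^{3/2}$ further restrictions.*

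*Proof.* Let $G_q$ be the subgraph induced by $\mathcal V_q$. By Proposition 2(a), some set $Z_q$ of at most $(p_q-1)^{3/2}$ valid restrictions meets all the sets $R_1$ of $G_q$.

A competitor that respects the tiers equals $\theta^\pi$ for an ordering $\pi$ that lists the tiers in sequence. The Hasse edge $e$ given by Lemma 2 points backwards in $\pi$, so it lies inside one tier $\mathcal V_q$. It is a Hasse edge of $G_q$, and its set $R_1$ in $G_q$ is contained in $R_1(e)\subseteq G^\pi$. Hence the competitor violates $Z_q$.

For the lower bound, place a graph maximizing $h$ in each tier, with no edges between tiers. The partial ordering then meets no set $R(e)$. The construction in Proposition 2(c) for large tiers, and a single edge for small ones, give $h(G_q)\ge c(p_q-1)^{3/2}$. ∎

Thus $Q\le p/2$ equal tiers reduce the worst-case count by a factor of order $\sqrt Q$.

**Corollary 2.** *Fix $\rho\in(0,1)$ and let $\kappa(\rho)=\max_{k\in\mathbb N}k(1-\rho)^k$. Reveal each valid restriction independently with probability $\rho$. For every faithful parameter, the expected number of further restrictions needed is at most $(p-1)\kappa(\rho)$. The maximum of this expectation over graphs is $(1-o(1))\,p\,\kappa(\rho)$.*

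*Proof.* Add $v\to u$ whenever $R_1(u\to v)$ is missed. By (5), the expected number of additions is at most $\sum_v|H_v|(1-\rho)^{|H_v|}\le(p-1)\kappa(\rho)$.

For the lower bound, let $k$ attain $\kappa(\rho)$, and let $r$ be the largest prime with $r^2+kr\le p$. Then $r^2\sim p$, and $r\ge k$ for large $p$. Take regulators $\{0,\dots,k-1\}\times\mathbb F_r$. For each $(x,y)\in\mathbb F_r^2$, add a target with parents $(i,x+iy)$, $0\le i<k$. Two regulators share at most one child, so the $kr^2$ sets $R(e)$ are disjoint. Each has $k$ elements and is missed with probability $(1-\rho)^k$. ∎

At the levels 10%, 20% and 50% used by Lin et al. (2023), $\kappa(\rho)$ is about 3.49, 1.64 and 0.5.

### 3.4 Exceptional parameters

The bound of Proposition 2 does not extend from almost all parameters to all parameters, even when every nonzero entry of $A$ is positive.

**Proposition 3.** *For every $p\ge2$ there are a graph $G$ with $z(G)=p-1$ and a parameter $\theta$ with graph $G$ such that*

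$$z(\theta)\ge\lfloor(p+1)^2/4\rfloor-1.$$

*Hence the maximum of $z(\theta)$ over all parameters is $\Theta(p^2)$.*

The construction lets every sink imitate a common factor of the non-sink variables.

*Proof.* Let $a=\lfloor(p+1)/2\rfloor$, $U=\{1,\dots,a\}$ and $W=\{a+1,\dots,p\}$. Set

$$A_{ij}=\frac1i,\quad D_{ii}=1+\frac1i\quad(i\in U,\ j<i),\qquad A_{wj}=D_{ww}=\frac1{a+1}\quad(w\in W,\ j\in U).$$

All other entries of $A$ vanish, and the lag matrices are arbitrary subject to stability. The Hasse edges are $i\to i+1$ for $i<a$ and $a\to w$ for $w\in W$. Each $R(e)$ consists of the reverse of $e$ alone, so $z(G)=p-1$ by (3).

Let $f,\xi_1,\dots,\xi_a$ be independent standard normal variables, and put $Y_i=f+\xi_i$. Given $Y_1,\dots,Y_k$, the variable $f$ is normal with mean $\sum_{j\le k}Y_j/(k+1)$ and variance $1/(k+1)$. Comparing successive conditional laws shows that

$$(\eta_1,\dots,\eta_a,\eta_w)\overset{d}{=}(Y_1,\dots,Y_a,f)\quad\text{for every }w\in W. \tag{7}$$

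Fix $u\in U$ and $w\in W$. Let $\pi$ list $U\setminus\{u\}$ in increasing order, then $w$, then $u$, then the rest of $W$. All edges of $G^\pi$ into $U\setminus\{u\}$ or into $w$ belong to $G$. By (7), the only parent of $u$ in $G^\pi$ is $w$. The other nodes of $W$ keep their equations. Hence $G^\pi\setminus G=\{w\to u\}$.

Every identifying set therefore contains all $a(p-a)$ restrictions $w\to u$. By the first part of Proposition 1, it also contains the $a-1$ restrictions $i+1\to i$ within $U$. The total is $a(p+1-a)-1$. ∎

## 4 Computation and Inference

### 4.1 Choosing and checking restrictions

**Proposition 4.** *Consider faithful parameters with a given graph $G$.*

*(a) An identifying set of size at most $4z(G)\ln p$ can be found in polynomial time.*

*(b) For some $c>0$, finding one of size at most $c\,z(G)\ln p$ for all large $p$ is NP-hard.*

*(c) Deciding whether a given valid set is identifying is coNP-complete.*

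By (c), no polynomial-time test for identification exists in this setting unless P = NP. The sufficient condition in Proposition 1 is easy to check, and costs at most a factor of two.

*Remark 4.* The restrictions depend on $G$, but they can be elicited without knowing $G$. Suppose $\theta$ is faithful, $\Sigma$ is known, and an expert answers questions of the form "is $A_{ij}=0$?". Then $\Sigma$ determines the essential graph, whose undirected edges form a chordal graph (Andersson et al., 1997). Order the nodes so that the earlier neighbors of each node in this chordal graph form a clique. When a node is reached, that clique is already totally ordered, and binary search places the node within it. Thus $p\lceil\log_2p\rceil$ questions determine $G$, and at most $(p-1)^{3/2}$ more confirm an identifying set.

### 4.2 Confidence sets

Fix $p$, $d\ge1$, $Z$ and $\alpha\in(0,1/2)$. Let $\Theta_Z$ be the set of parameters satisfying $Z$, and suppose $X_{1-d},\dots,X_n$ are observed.

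**Proposition 5.**

*(a) There is a confidence set $C_n$ for $A$ whose coverage is at least $1-\alpha$ throughout $\Theta_Z$ for every $n$, and whose diameter is $O_P(n^{-1/2})$ at each parameter identified by $Z$.*

*(b) Suppose $Z$ does not identify $\theta\in\Theta_Z$. There is $\delta>0$ such that, for every $n$, any $C_n$ with coverage at least $1-\alpha$ at the faithful members of $\Theta_Z$ satisfies $P_\theta(\operatorname{diam}C_n\ge\delta)\ge1-2\alpha$.*

Thus $z(\theta)$ is exactly the number of zeros needed for a valid confidence set to shrink at $\theta$. Assuming faithfulness does not reduce that number. The proof uses standard test inversion and a two-point argument in the manner of Dufour (1997) and Robins et al. (2003).

## 5 Conclusion

For an acyclic Gaussian SVAR with unknown ordering and variances, the worst-case number of identifying zeros is $\Theta(p^{3/2})$ at generic parameters and $\Theta(p^2)$ at arbitrary ones. For each graph, neighboring exchanges determine the generic count within a factor of two.

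The leading constants over all graphs remain open. They lie between $2^{-3/2}$ and $1$ in the generic case, and between $1/4$ and $1/2$ otherwise. Proposition 5 keeps the dimension fixed, and the effect of a small restriction set on precision when $p$ grows with $n$ is also open.

## Appendix A: Auxiliary Lemmas

The first lemma is the Gaussian form of Shachter's (1986) edge reversal. It does not require faithfulness.

**Lemma 1.** *For every Hasse edge $e=u\to v$, there is a non-topological ordering $\pi$ with $G^\pi\setminus G\subseteq R(e)$.*

*Proof.* The proper ancestors of $v$ other than $u$ form an ancestral set, because $e$ is a Hasse edge. So some topological ordering lists this set, then $u$, then $v$. Exchange $u$ and $v$ to obtain $\pi$. Every other node keeps its set of predecessors, and hence its equation.

Let $P=(\mathrm{pa}(u)\cup\mathrm{pa}(v))\setminus\{u\}$. Substituting the equation of $u$ into that of $v$ writes $\eta_v$ as a linear function of $\eta_P$ plus $\epsilon'_v=A_{vu}\epsilon_u+\epsilon_v$. This error is independent of the predecessors of $v$ in $\pi$, so it is the new residual of $v$.

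Choose $\gamma$ so that $\epsilon_u-\gamma\epsilon'_v$ is uncorrelated with $\epsilon'_v$. This variable is independent of the predecessors of $u$ in $\pi$, and equals $\eta_u$ minus a linear function of $(\eta_P,\eta_v)$. So it is the new residual of $u$.

The new parents of $v$ thus lie in $P$, and those of $u$ lie in $P\cup\{v\}$. Removing the old parents leaves subsets of $R_2(e)$ and $R_1(e)$, respectively. ∎

**Lemma 2.** *Let $\theta$ be faithful and $\pi$ non-topological. There is a Hasse edge $e=u\to v$ such that $v$ precedes $u$, $R_1(e)\subseteq G^\pi$, and the endpoints of each element of $R_2(e)$ are adjacent in $G^\pi$.*

*Proof.* Let $u$ be the last node in $\pi$ that is preceded by one of its descendants. Let $S$ consist of $u$ and its predecessors. The set $S$ is ancestral: an ancestor of $S$ lying outside $S$ would come after $u$ and be preceded by a descendant.

Take a longest directed path from $u$ to a proper descendant in $S$. It lies in $S$ and consists of Hasse edges. Let $e=u\to v$ be its first edge. Then $v$ precedes $u$, and $v\to u\in G^\pi$ because adjacent nodes are never d-separated.

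If $w\in\mathrm{pa}(v)\setminus\mathrm{fa}(u)$, then $w\in S$. The path $w\to v\leftarrow u$ is active given $S\setminus\{u,w\}$, which contains $v$. Hence $w\to u\in G^\pi$.

If $w\in\mathrm{pa}(u)$, then both $w$ and $v$ precede $u$. So $u$ is not a predecessor of the later of the two, and the path $w\to u\to v$ is active given that node's other predecessors. Hence $w$ and $v$ are adjacent in $G^\pi$. ∎

The *transversal number* $\tau$ of a hypergraph is the least size of a set meeting all its edges. The hypergraph is *critical* if deleting any edge lowers $\tau$. It is *connected* if its edges cannot be split into two nonempty classes with disjoint unions. We use the following extension of a theorem of Gallai; see Sebő (2019) for a short proof in dual form.

**Theorem (Stehlík, 2006).** *A connected critical hypergraph has at least $2\tau-1$ edges.*

Hu and Zhang (2026) used Stehlík's work to bound a squared covering number by a sum of reciprocals. The next lemma is a variant of that type of inequality, for edges that each have a private element.

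**Lemma 3.** *Let $(E_k)_{k\in K}$ be a finite family of subsets of an $m$-element set $\Omega$ disjoint from $K$. Empty and repeated sets are allowed. Let $\tau$ be the transversal number of the hypergraph with edges $E_k\cup\{k\}$, and let $\omega=\sum_k1/(1+|E_k|)$. Then*

$$\tau^2\le(m+\tau)\,\omega.$$

*If $K\neq\emptyset$ and equality holds, then the $E_k$ are pairwise disjoint, have equal size and cover $\Omega$.*

*Proof.* We use induction on $m+|K|$. The claim is immediate for $|K|\le1$, so let $|K|\ge2$.

*Case 1: the hypergraph is not critical.* Delete an edge without lowering $\tau$. This lowers $\omega$, so induction gives strict inequality.

*Case 2: the hypergraph is disconnected.* Split the edges into two nonempty classes with disjoint unions, and partition $\Omega$ accordingly. The quantities $m$, $\tau$ and $\omega$ are additive over the two parts. Induction and the Cauchy–Schwarz inequality give

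$$\omega\ge\frac{\tau_1^2}{m_1+\tau_1}+\frac{\tau_2^2}{m_2+\tau_2}\ge\frac{\tau^2}{m+\tau}.$$

If both steps are equalities, the sets in part $i$ are disjoint, cover that part and have size $m_i/\tau_i$. Moreover $m_1/\tau_1=m_2/\tau_2$.

*Case 3: the hypergraph is connected and critical.* Criticality gives $\tau\ge2$. Connectedness makes every $E_k$ nonempty, so $\tau\le m$.

For $x\in\Omega$, the sets that avoid $x$ form a family in $\Omega\setminus\{x\}$ whose hypergraph has transversal number at least $\tau-1$. The function $s\mapsto s^2/(m-1+s)$ is increasing for $s>0$. By induction, the reciprocal sum $\omega_x$ of this family is at least $(\tau-1)^2/(m+\tau-2)$. Also,

$$\sum_{x\in\Omega}\omega_x=\sum_k\frac{m-|E_k|}{1+|E_k|}=(m+1)\omega-|K|.$$

Stehlík's theorem now yields

$$(m+1)\omega\ge(2\tau-1)+\frac{m}{m+\tau-2}(\tau-1)^2>\frac{m+1}{m+\tau}\,\tau^2.$$

The last step uses $\tau^2=(2\tau-1)+(\tau-1)^2$, together with $1>\frac{m+1}{m+\tau}$ and $\frac m{m+\tau-2}\ge\frac{m+1}{m+\tau}$. The latter is equivalent to $\tau\le m+2$. ∎

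## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 4

**(a)** The Hasse edges form a triangle-free graph, so there are at most $p^2/4$ of them by Mantel's theorem. For a family of $N$ sets, the greedy algorithm finds a transversal within a factor $1+\ln N$ of the optimum (Lovász, 1975). It therefore meets all $R(e)$ with at most $2h(G)\ln p$ restrictions. Add reverses as in Proposition 1, and use $h(G)\le z(G)$.

**(b)** For some $c_0>0$, it is NP-hard to approximate a minimum transversal within a factor of $c_0$ times the logarithm of the instance size (Raz and Safra, 1997). Take an instance $E_1,\dots,E_N\subseteq\Omega$ with $|\Omega|=m$ and optimum $\tau$. By duplicating elements, we may assume that $|E_k|\ge2$ for all $k$.

Form a network with regulators $\Omega\cup\{u_1,\dots,u_{m^2}\}$ and targets $v_{ik}$, where $\mathrm{pa}(v_{ik})=E_k\cup\{u_i\}$. Forbid all edges within $\Omega$, and all edges from an optimal transversal into each $u_i$. These restrictions meet every $R_1(e)$, so $z(G)\le m^2+m^2\tau\le2m^2\tau$.

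An identifying set of size at most $\lambda z(G)$ thus has at most $2\lambda\tau$ restrictions pointing into some $u_i$. By Proposition 1, their tails meet every $E_k\cup\{v_{ik}\}$. Replacing each $v_{ik}$ by an element of $E_k$ gives a transversal of size at most $2\lambda\tau$. Since $p$ is polynomial in the instance size, the claim follows.

**(c)** An ordering that violates (2) certifies non-identification, and it can be checked in polynomial time by d-separation.

For hardness we use the betweenness problem, which is NP-complete (Opatrny, 1979). Its input is a finite set $Y$ and a list of triples $(i,j,k)$ of distinct elements. It asks whether some ordering of $Y$ places $j$ between $i$ and $k$ for every listed triple.

Build $G$ on $Y$ together with the following nodes: a source $w_{ij}$ with children $i,j$ for each unordered pair in $Y$, a node $o$ with parent set $Y$, and a node $s$ with sole parent $o$. Let $Z$ contain:

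1. the reverse of every edge of $G$ other than $o\to s$;
2. $x\to s$ for every $x\notin\{o,s\}$;
3. $w_{ij}\to k$ and $w_{jk}\to i$ for every listed triple $(i,j,k)$.

Let $\pi$ be non-topological, with $G^\pi$ avoiding groups 1 and 2. Nodes adjacent in $G$ remain adjacent in $G^\pi$. So all edges except $o\to s$ point forwards in $\pi$, and $s$ precedes $o$. Every other node is an ancestor of $s$, and hence correlated with it. If $s$ had a predecessor, it would have a parent in $G^\pi$, contrary to group 2. Thus $\pi$ consists of $s$ followed by a topological ordering of $G-s$. Conversely, every such ordering is non-topological and avoids groups 1 and 2.

For such an ordering and $k\in Y\setminus\{i,j\}$, we claim that

$$w_{ij}\to k\in G^\pi\iff k\text{ follows }w_{ij}\text{ and precedes at least one of }i,j. \tag{8}$$

Suppose $k$ follows $w_{ij}$. If $k$ precedes $i$, the path $w_{ij}\to i\to o\leftarrow k$ is active, since $s$ is conditioned on and $i$ is not. The same holds with $j$ in place of $i$. If $k$ follows both $i$ and $j$, every path from $w_{ij}$ to $k$ first enters one of these two conditioned nodes. It then continues either to $o$ or to another source, which is also conditioned on. In both cases it contains a conditioned non-collider and is blocked. This proves (8).

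If $\pi$ also avoids group 3, then (8) shows for each listed triple that $k$ is not between $i$ and $j$, and that $i$ is not between $j$ and $k$. So $j$ is between $i$ and $k$.

Conversely, take a solution of the betweenness instance. Put $s$ first and $o$ last, and insert each $w_{ij}$ in the gap just before the earlier of $i,j$. By (8), this ordering avoids group 3. Hence $Z$ fails to identify exactly when the instance has a solution. ∎

### B.2 Proof of Proposition 5

**(a)** Let $\mathcal X_{t-1}$ stack the $d$ lags, and put $V_t=\mathcal X_{t-1}/\|\mathcal X_{t-1}\|$ and $\Phi=(\Phi_1,\dots,\Phi_d)$. For a candidate $\theta'\in\Theta_Z$, set $e_t=(\Sigma')^{-1/2}(X_t-\Phi'\mathcal X_{t-1})$ and

$$T_n(\theta')=\Big\|\frac1n\sum_{t=1}^ne_te_t^\top-I\Big\|_F^2+\Big\|\frac1n\sum_{t=1}^ne_tV_t^\top\Big\|_F^2.$$

Under $\theta'$, each $e_t$ is standard normal and independent of the past, so $\mathbb E\,T_n(\theta')=p(p+2)/n$. Accept $\theta'$ if $T_n(\theta')\le p(p+2)/(n\alpha)$, and let $C_n$ collect the matrices $A'$ of the accepted candidates. Markov's inequality gives the coverage.

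Now let the data come from $\theta$. All bounds below are uniform over accepted candidates. Put $\Delta=\Phi-\Phi'$ and

$$S'=\frac1n\sum_t(\eta_t+\Delta\mathcal X_{t-1})(\eta_t+\Delta\mathcal X_{t-1})^\top.$$

For large $n$, the bound on the first term of $T_n$ gives $\Sigma'\preceq2S'$. Hence $\|\Sigma'\|^{1/2}\le O_P(1)(1+\|\Delta\|)$.

By ergodicity, $M_n=n^{-1}\sum_t\mathcal X_{t-1}V_t^\top$ converges to a positive definite matrix. Also $n^{-1}\sum_t\eta_tV_t^\top=O_P(n^{-1/2})$. The bound on the second term of $T_n$ therefore gives

$$\|\Delta M_n\|\le O_P(n^{-1/2})(1+\|\Delta\|),$$

and so $\Delta=O_P(n^{-1/2})$. It follows that $S'-\Sigma=O_P(n^{-1/2})$. The first term of $T_n$ then yields $\Sigma'-\Sigma=O_P(n^{-1/2})$.

Each accepted $A'$ equals $A^\pi(\Sigma')$ for some ordering $\pi$, and the finitely many maps $A^\pi(\cdot)$ are smooth. Suppose $Z$ identifies $\theta$. For non-topological $\pi$, the matrix $A^\pi(\Sigma)$ has a nonzero entry forbidden by $Z$, and this entry stays nonzero near $\Sigma$. With probability tending to one, only topological orderings of $G$ therefore occur. For these $A^\pi(\Sigma)=A$, so $A'-A=O_P(n^{-1/2})$.

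**(b)** Take $\theta'\ne\theta$ in $\Theta_Z$ with the same law. Since $A$ and the reduced form determine the parameter, $\delta:=\|A-A'\|/2$ is positive.

Choose faithful parameters $\theta_k\to\theta$ and $\theta'_k\to\theta'$ with the same graphs as their limits. They exist because faithfulness is generic and stability is an open condition, and they lie in $\Theta_Z$. For fixed $n$, the sample laws under both sequences converge in total variation to $P_\theta$. Hence

$$P_\theta(A_k\in C_n\text{ and }A'_k\in C_n)\ge1-2\alpha-o(1)\qquad(k\to\infty).$$

Since $\|A_k-A_k'\|\ge\delta$ for large $k$, the claim follows. ∎
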